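# DISCRETIZED MAXIMUM LIKELIHOOD WITHOUT RANDOMIZED CONTROLS: A CRITICAL RATE OF REFINEMENT FOR ERGODIC MARKOV MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A discrete time controlled Markov process is considered that has a compact state space, positive continuous transition densities depending on an unknown parameter, and a finite family of control laws. The likelihood is maximized over a growing finite set of candidate parameters, and the best law for the estimate is applied on blocks of slowly increasing length. There is no randomization of the control, no forcing, and no cost bias. It is shown that the discretization error can supply the exploration that this control appears to lack. Suppose that the parameter set is a convex body, that each law identifies a $q$-dimensional linear projection of the parameter, and that about $n^\gamma$ independent uniform candidates are available at time $n$. If $0<\gamma<q/2$, then for every true parameter the least ergodic cost in the family is attained almost surely. If $\gamma>q/2$, then a suboptimal law is adopted permanently with positive probability whenever it is the unique best law for an interior parameter that it cannot distinguish from the true one. For an arbitrary compact parameter set, a deterministic sequence of discretizations is constructed that succeeds for almost every parameter, provided that the sets of indistinguishable parameters have measure zero.

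**Key words.** adaptive control, ergodic control, certainty equivalence, closed loop identification, discretized maximum likelihood

**AMS subject classifications.** 93E35, 93C40, 60J05, 62M05

## 1. Introduction

A certainty equivalence control estimates the unknown parameter and applies the law that is best for the estimate. Borkar and Varaiya [4] showed that the maximum likelihood estimate can then settle at a false value. That value recommends a suboptimal law and predicts the resulting observations exactly, so it is never refuted. Duncan, Pasik-Duncan, and Stettner [9] obtain almost optimal adaptive controls by combining two devices. The likelihood is maximized over a finite discretization of the parameter set, and the control is randomized over a finite family of laws. In their analysis the randomization provides the information, and the discretization is an error to be kept small.

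The question considered here is whether the discretization can do the work of the randomization. A typical point of a discretization does not predict any observations exactly. If the law in use identifies $q$ coordinates of the parameter, the best of $m$ candidates should lose about $nm^{-2/q}$ in log-likelihood after $n$ steps. While this loss exceeds the sampling noise, new candidates can displace old ones, and they may recommend other laws. This suggests that a sufficiently slow refinement succeeds and that a faster one does not.

Both statements are proved for convex models in which each law identifies a linear projection of the parameter and the candidates are drawn in advance, independently and uniformly (Theorems 1 and 3). For example, consider a chain with $\nu$ states and finitely many actions whose transition probabilities are unknown apart from a positive lower bound. Let $q=\nu(\nu-1)$.

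- With $n^\gamma$ candidates and $0<\gamma<q/2$, the optimal cost is attained almost surely for every true parameter.
- If $\gamma>q/2$, the true parameter is interior, and the cost is a nonconstant function of the state, then every suboptimal law is adopted permanently with positive probability.

Thus a more accurate maximization of the likelihood can destroy optimality. Theorem 2 bounds the number of suboptimal steps for interior parameters with a unique optimal law, and in this example it gives the exact growth exponent $1-2\gamma/q$. Theorem 4 treats general compact parameter sets, for almost every parameter and under a nondegeneracy condition.

The established remedies for the difficulty in [4] are randomization [8, 9], forcing [1], cost bias [12], and optimistic indices [5]. The last of these attains logarithmic expected regret in finite models, and no improvement of that rate is claimed here. For controls without such devices, the closest results appear to be those of Slivkins, Xu, and Zuo [15] and Karajgikar, Borrero, and Vogiatzis [11]. The former treat structured bandit and decision problems, chiefly with a finite class that contains the true model. The latter treat unrestricted maximum likelihood in partial monitoring with deterministic feedback. In both, success is characterized essentially by the absence of irrefutable false models. Theorem 1 gives success in the presence of such models, and Theorem 3 locates the rate of refinement at which they become harmful.

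It is known that a fixed misspecified class can make the actions oscillate [7, 14], and that posterior sampling from a fixed finite set of particles can be inconsistent [16]. Regeneration of the particles is proposed and tested numerically in [16]. The replacement of models that fit poorly is studied in economics [6, 10], and a different source of free exploration, a large number of actions, is studied in [2]. These works do not give self-optimality for a refined discretization or a critical rate.

The model is the first of the three in [9]. The diffusion and partially observed models are not considered.

**The model.** Let $E$, $U$, and $\mathcal A$ be compact metric spaces and let $\varphi$ be a probability measure on $E$. Given the past and the control $v_t\in U$, the state $X_{t+1}$ has distribution $p(X_t,y,v_t,\alpha^0)\varphi(dy)$, where $\alpha^0\in\mathcal A$ is unknown. The function $p$ is continuous, and there are constants $a,b$ with

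$$0<a\le p(x,y,v,\alpha)\le b. \tag{1}$$

The cost $c:E\times U\to\mathbb R$ is bounded and Borel. Borel control laws $u^1,\dots,u^r:E\to U$ are fixed. Write

$$p^j_\alpha(x,y)=p(x,y,u^j(x),\alpha),$$

and let $P^j_\alpha$ be the corresponding transition operator. By (1) it is uniformly ergodic, with invariant measure $\pi^j_\alpha\le b\varphi$. Define

$$J_j(\alpha)=\int_E c(x,u^j(x))\,\pi^j_\alpha(dx),\qquad \lambda(\alpha)=\min_j J_j(\alpha),$$

and let $j(\alpha)$ be the least minimizing index. Let $O=\{j:J_j(\alpha^0)=\lambda(\alpha^0)\}$.

Optimality always refers to this family of laws. For the family in Proposition 1 of [9], $\lambda(\alpha^0)$ is within a prescribed $\varepsilon$ of the optimal ergodic cost. If $E$ and $U$ are finite and all laws are included, it is the optimal ergodic cost.

## 2. A nonrandomized control and its accumulated information

Let $\alpha_1,\alpha_2,\dots\in\mathcal A$ be *candidates*, chosen in advance and independently of the noise that drives the process. At time $n$ the first $m(n)\ge1$ of them are available, where $m$ is nondecreasing and has at most polynomial growth. The *update times* are

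$$t_1=1,\qquad t_{k+1}=t_k+\ell(t_k),\qquad \ell(t)=2+\lfloor\ln^2t\rfloor .$$

The values $X_0$ and $v_0$ are fixed arbitrarily. At an update time $n$, let $i_n$ be the least $i\le m(n)$ that maximizes $L_n(\alpha_i)$, where

$$L_n(\alpha)=\sum_{t=1}^{n-1}\ln p(X_t,X_{t+1},v_t,\alpha). \tag{2}$$

The estimate $\hat\alpha_n=\alpha_{i_n}$ is called the *leader*. The law $j=j(\hat\alpha_n)$ is *selected*, and $v_t=u^j(X_t)$ on the block $n\le t<n+\ell(n)$. This completes the description of the control.

Let $N_j(s,n)$ be the number of times in $[s,n)$ at which law $j$ is used. Put $N_O=\sum_{j\in O}N_j$ and $N_j(n)=N_j(1,n)$. The number of suboptimal steps is

$$T(n)=\sum_{j\notin O}N_j(n).$$

Norms of densities are taken with respect to $\varphi\otimes\varphi$. Its null sets can be ignored because $(X_t,X_{t+1})$ has a density for $t\ge1$. Define

$$K_j(\alpha)=\|p^j_\alpha-p^j_{\alpha^0}\|_2^2,\qquad S(s,n;\alpha)=\sum_jN_j(s,n)K_j(\alpha),$$

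and define $\bar K_j$ and $\bar S$ in the same way with $\|\cdot\|_\infty$. By (1), $K_j$ is comparable with the Kullback–Leibler information used in [9]. Let

$$D(s,n;\alpha)=[L_n(\alpha^0)-L_s(\alpha^0)]-[L_n(\alpha)-L_s(\alpha)].$$

For $s=1$ these quantities are denoted by $S_n(\alpha)$, $\bar S_n(\alpha)$, and $D_n(\alpha)$. For $\eta>0$ the set $B_\eta=\{\alpha:\max_j\bar K_j(\alpha)\le\eta\}$ is a neighborhood of $\alpha^0$.

The symbols $C$ and $c_0$ denote positive nonrandom constants that may change from line to line. In an almost sure statement, "large" means larger than a finite random threshold.

**PROPOSITION 1.** (i) *The costs satisfy* $|J_j(\alpha)-J_j(\beta)|\le C\|p^j_\alpha-p^j_\beta\|_2$.

(ii) *There is a $\kappa>0$ such that if $j(\alpha)=j\notin O$, then either $K_j(\alpha)\ge\kappa$, or $K_o(\alpha)\ge\kappa$ for all $o\in O$. For such $\alpha$,*

$$S(s,n;\alpha)\ge\kappa\min\{N_j(s,n),N_O(s,n)\}. \tag{3}$$

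*In particular, $j(\alpha)\in O$ on $B_\eta$ if $\eta<\kappa$.*

(iii) *Almost surely,* $\sum_{t<n}c(X_t,v_t)=\sum_jN_j(n)J_j(\alpha^0)+o(n)$.

*Proof.* By (1), the Poisson equation $g+J_j(\beta)=c(\cdot,u^j(\cdot))+P^j_\beta g$ has a solution that is bounded uniformly in $\beta$. Integration with respect to $\pi^j_\alpha$ gives

$$J_j(\alpha)-J_j(\beta)=\int(P^j_\alpha-P^j_\beta)g\,d\pi^j_\alpha ,$$

which implies (i).

If $j(\alpha)=j\notin O$ and $o\in O$, then $J_j(\alpha)\le J_o(\alpha)$. Hence

$$0<J_j(\alpha^0)-\lambda(\alpha^0)\le C\big(K_j(\alpha)^{1/2}+K_o(\alpha)^{1/2}\big),$$

and (ii) follows.

Within a block that uses law $j$, the Poisson equation for $\alpha^0$ expresses $c(X_t,v_t)-J_j(\alpha^0)$ as $g(X_t)-g(X_{t+1})$ plus a bounded martingale difference. There are $o(n)$ blocks before time $n$, so (iii) follows from the law of large numbers for martingales. □

By (iii), the average cost converges to $\lambda(\alpha^0)$ exactly when $T(n)/n\to0$. In that case the control is called *self-optimizing*.

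The next result is a version of the standard Hellinger bound for likelihood ratios.

**PROPOSITION 2.** *There are constants $c_1,C_1>0$ with the following property. Let $(\alpha'_i)$ be a sequence in $\mathcal A$ determined by the candidates, and let $n\ge2$. Conditionally on the candidates, with probability at least $1-n^{-2}$,*

$$c_1S(s,s';\alpha'_i)-C_1\ln n\le D(s,s';\alpha'_i)\le C_1\bar S(s,s';\alpha'_i)+C_1\ln n \tag{4}$$

*for all update times $s\le s'\le n$ and all $i\le m(2n)$.*

*Proof.* Let $\mathcal F_t$ be generated by all the candidates and $X_0,\dots,X_t$. Fix $\alpha$, and on a block that uses law $j$ put $z_t=\ln(p^j_{\alpha^0}/p^j_\alpha)(X_t,X_{t+1})$. Then

$$R(x):=\int(p^j_{\alpha^0}p^j_\alpha)^{1/2}(x,y)\,\varphi(dy)\le1-\frac1{8b}\int(p^j_\alpha-p^j_{\alpha^0})^2(x,y)\,\varphi(dy).$$

Thus $\mathbb E[e^{-z_t/2}\mid\mathcal F_t]\le1$. For two consecutive steps of the block,

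$$\mathbb E[e^{-(z_t+z_{t+1})/2}\mid\mathcal F_t]\le R(X_t)-a\int(1-R)\,d\varphi\le1-\frac a{8b}K_j(\alpha).$$

A block of length $\ell\ge2$ contains at least $\ell/3$ disjoint pairs of consecutive steps. So for the block that starts at $s$,

$$\mathbb E\Big[\exp\Big(-\frac12\sum_tz_t\Big)\Bigm|\mathcal F_s\Big]\le\exp\Big(-\frac{a\,\ell(s)}{24b}K_j(\alpha)\Big). \tag{5}$$

Furthermore, $\mathbb E[e^{z_t}\mid\mathcal F_t]\le1+\bar K_j(\alpha)/a$. Therefore $\exp(-D/2+aS/(24b))$ and $\exp(D-\bar S/a)$ are supermartingales as $s'$ runs through the update times. Markov's inequality and a union bound over at most $2n^2m(2n)$ events give (4). □

Call $n$ *regular* if (4) holds for the candidates themselves. Almost surely all large $n$ are regular. At a regular update time $n$, the inequality $D_n(\hat\alpha_n)\le D_n(\alpha_i)$ implies

$$S_n(\hat\alpha_n)\le C\big(\bar S_n(\alpha_i)+\ln n\big),\qquad i\le m(n). \tag{6}$$

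The following observation is used repeatedly. Suppose that $N_j(n)\le\psi(n)$ at all large update times at which $j$ is selected, where $\psi\ge0$ is nondecreasing. Consideration of the last selection of $j$ before time $n$ shows that

$$N_j(n)\le\psi(n)+\ell(n)+O(1)\quad\text{for all }n. \tag{7}$$

**PROPOSITION 3.** (i) *For $\delta\in(0,1)$ there are $\eta\in(0,\kappa)$ and $n_1$ with the following property. Suppose that $s\ge n_1$ is an update time, all $n\ge s$ are regular, $N_O(s)\ge\delta s$, and a candidate available at time $s$ lies in $B_\eta$. Then $N_O(n)\ge\delta n/2$ at all update times $n\ge s$.*

(ii) *If the candidates are dense in $\mathcal A$, then almost surely either $N_O(n)/n\to0$ or $T(n)/n\to0$.*

*Proof.* By (3) and (6), $\eta$ and $n_1$ can be chosen so that

$$\min\{N_j(n'),N_O(n')\}+\ell(n')\le\delta n'/(4r)$$

whenever $j\notin O$ is selected at a time $n'\ge s$. Suppose that the conclusion of (i) holds at the update times in $[s,n)$. At those times the minimum must be $N_j(n')$, so $N_j(s,n)\le\delta n/(4r)$ for each $j\notin O$. Hence

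$$N_O(n)\ge\delta s+(n-s)-\delta n/4\ge\delta n/2,$$

and (i) follows by induction.

If the candidates are dense and $\limsup N_O(n)/n>0$, then (i) gives $\liminf N_O(n)/n>0$. Density and (6) also give $S_n(\hat\alpha_n)=o(n)$. By (3), $N_j(n)=o(n)$ along the times at which $j\notin O$ is selected. Now (7) proves (ii). □

## 3. A random discretization of the parameter set

Two assumptions are made in this section and the next.

**(A1)** $\mathcal A$ is a compact convex subset of $\mathbb R^d$ with nonempty interior. For each $j$ there is an orthogonal projection $H_j$, of rank $q_j$, such that for $\alpha,\beta\in\mathcal A$,

$$C^{-1}|H_j(\alpha-\beta)|\le\|p^j_\alpha-p^j_\beta\|_2\le\|p^j_\alpha-p^j_\beta\|_\infty\le C|H_j(\alpha-\beta)|.$$

**(A2)** The candidates are independent with the uniform distribution $\mu$ on $\mathcal A$. Their number is $m(n)=\lceil f(n)\rceil$, where $f:[1,\infty)\to(0,\infty)$ is nondecreasing and continuously differentiable, and $tf'(t)/f(t)\to\gamma\in(0,\infty)$.

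The rank $q_j$ is the number of coordinates that law $j$ identifies. If $p$ is affine in $\alpha$, the inequalities in (A1) hold by the equivalence of norms in finite dimensions. They also hold for exponential families with continuous statistics, by the same argument applied to $\ln p$ centered in $y$.

The main example of (A2) is $f(t)=t^\gamma$. In general, (A2) implies that $m(n)=n^{\gamma+o(1)}$ and

$$m(s+w)-m(s)\le1+Cm(s)w/s,\qquad0\le w\le s. \tag{8}$$

By (A1), the results of section 2 remain valid, with other constants, if both $K_j(\alpha)$ and $\bar K_j(\alpha)$ are redefined as $|H_j(\alpha-\alpha^0)|^2$. This convention is used until section 5. Then $S_n=\bar S_n$ is a quadratic form in $\alpha-\alpha^0$. Put

$$M_n=\min_{i\le m(n)}S_n(\alpha_i).$$

**LEMMA 1.** *Almost surely the following hold for all large $n$.*

(i) *Every set $\{\alpha\in\mathcal A:Q(\alpha)<0\}$, with $Q$ a polynomial of degree at most two, that has $\mu$-measure at least $C\ln n/m(n)$ contains an available candidate.*

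(ii) *If $q_j\ge q\ge1$, then $\min_{i\le m(n)}K_j(\alpha_i)\ge(m(n)\ln^2m(n))^{-2/q}$.*

*Proof.* The sets in (i) form a class with a finite Vapnik–Chervonenkis dimension $V$. The $\varepsilon$-net theorem [3] states that for $m\ge8/\varepsilon$, the probability that some set of the class with measure at least $\varepsilon$ contains none of $m$ independent sample points is at most $2(2m+1)^V2^{-\varepsilon m/2}$. The Borel–Cantelli lemma gives (i).

For $t\le1$, $\mu\{K_j\le t\}\le Ct^{q/2}$. So almost surely $K_j(\alpha_i)>0$ for all $i$, and $K_j(\alpha_i)\ge(i\ln^2i)^{-2/q}$ for all large $i$. This gives (ii). □

By convexity, a small ball of radius $t$ about $\alpha^0$ has measure at least $c_0t^d$. Hence $M_n\le Cn(\ln n/m(n))^{2/d}$ for large $n$. By (6), there is a nonrandom $\rho\in(0,1/2)$ such that almost surely, at all large update times,

$$S_n(\hat\alpha_n)\le n^{1-2\rho}. \tag{9}$$

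The likelihood depends on the candidates through the earlier controls, so the successive leaders cannot be treated as records of an independent sequence. The next lemma avoids this difficulty by moving one candidate toward $\alpha^0$, in the manner of a local modification argument in percolation.

Fix $\theta\in(0,1)$ and put $\Psi\alpha=\alpha^0+\theta(\alpha-\alpha^0)$. Let $\tau_k\le\infty$ be the first update time $n$ at which $i_n>k$ and $\hat\alpha_n\in\Psi(\mathcal A)$.

**LEMMA 2.** *Fix $k$. For $i>k$ let $F_i$ be the event that index $i$ leads for the first time at some $n<\tau_k$ and that $L_n(\Psi\alpha_i)\ge L_n(\alpha_i)$ at this time. Then*

$$\sum_{i>k}\mathbb P(F_i)\le\theta^{-d}.$$

*Proof.* Realize $X_{t+1}$ as a Borel function of $(X_t,v_t,\xi_t)$, where the $\xi_t$ are independent uniform variables that are independent of the candidates. A run of the control is then a function of $\omega=((\xi_t),(\alpha_l))$. Let $\omega^i$ be obtained from $\omega$ by replacing $\alpha_i$ with $\Psi\alpha_i$. The distribution of $\Psi\alpha_i$ is at most $\theta^{-d}\mu$, so

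$$\mathbb P\{\omega:\omega^i\in G\}\le\theta^{-d}\,\mathbb P(G)$$

for every event $G$. The events $G_i=\{\tau_k<\infty,\ i_{\tau_k}=i\}$ are disjoint. It therefore suffices to show that $\omega\in F_i$ implies $\omega^i\in G_i$.

Let $n$ be as in the definition of $F_i$. Let $n'\le n$ be the first update time at which $i$ leads in either of the two runs. Before $n'$ both runs choose the best of the other candidates, so they have the same leaders before $n'$ and the same states through time $n'$.

In the run $\omega^i$, index $i$ leads at $n'$. This is immediate if $n'<n$, and it follows from $L_n(\Psi\alpha_i)\ge L_n(\alpha_i)$ if $n'=n$. Since $n'<\tau_k(\omega)$, no earlier leader both has index greater than $k$ and lies in $\Psi(\mathcal A)$. Thus $\tau_k(\omega^i)=n'$ and $\omega^i\in G_i$. □

A single leader near $\alpha^0$ has a permanent effect, unless a better fitting candidate arrives soon afterward. Put $w(s)=\lceil s^{1-\rho}\rceil$.

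**LEMMA 3.** *There is an $\eta\in(0,\kappa)$ such that almost surely the following holds for all large update times $s$. If $\hat\alpha_s\in B_\eta$ and*

$$L_s(\alpha_i)\le L_s(\hat\alpha_s)\quad\text{for all }i\le m(s+w(s)), \tag{10}$$

*then $N_O(s,n)\ge(n-s)/(4r+2)$ at all update times $n>s$.*

*Proof.* An optimal law is selected at $s$, so $N_O(s,n)\ge\ell(s)$. For fixed $\eta$ and large $s$, every update time $n>s$ satisfies

$$\ln n\le\eta(n-s),\qquad\ell(n)\le2\ell(s)+\eta(n-s). \tag{11}$$

It is first shown that

$$S(s,n;\hat\alpha_n)\le C_2\kappa\eta(n-s), \tag{12}$$

where $C_2\ge1$ does not depend on $\eta$. If $n\le s+w(s)$, then (10) and $L_n(\hat\alpha_n)\ge L_n(\hat\alpha_s)$ give $D(s,n;\hat\alpha_n)\le D(s,n;\hat\alpha_s)$. So (12) follows from (4) and (11). If $n>s+w(s)$, then (9) gives $S_s(\hat\alpha_s)\le\eta(n-s)$ for large $s$. Thus $S_n(\hat\alpha_s)\le2\eta(n-s)$, and (12) follows from (6) and (11).

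Choose $\eta<\kappa$ with $C_2\eta<1/(4r+2)$. Suppose that the conclusion holds at the update times in $(s,n)$. If $j\notin O$ is selected at such a time $n'$, then (3) and (12) imply $N_j(s,n')\le C_2\eta(n'-s)$. By (11),

$$N_j(s,n)\le C_2\eta(n-s)+\ell(n)\le2C_2\eta(n-s)+2N_O(s,n).$$

Summation over $j\notin O$ gives

$$n-s\le(2r+1)N_O(s,n)+(n-s)/2,$$

which completes the induction. □

## 4. Self-optimality and the critical rate of refinement

A law $j\notin O$ is called *deceptive* if there is a $\beta\in\mathcal A$ with

$$H_j\beta=H_j\alpha^0,\qquad J_j(\beta)=\lambda(\beta).$$

It is *strictly deceptive* if $\beta$ can be chosen in the interior of $\mathcal A$ with $j$ as its only optimal law. Such parameters $\beta$ are the false limits in [4] and correspond to the decoys in [15]. Probabilities below refer jointly to the candidates and the process.

**THEOREM 1.** *Assume* (A1) *and* (A2). *Suppose either that no law is deceptive, or that*

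$$m(n)=O\big(n^{q_*/2}(\ln n)^{-q_*-2}\big),\qquad q_*=\min\{q_j:j\text{ is deceptive}\}. \tag{13}$$

*Then almost surely $T(n)/n\to0$ and*

$$\lim_{n\to\infty}\frac1n\sum_{t=0}^{n-1}c(X_t,v_t)=\lambda(\alpha^0).$$

*Condition* (13) *holds in particular if $\gamma<q_*/2$.*

*Proof.* By Proposition 3 it suffices to show that $\Omega_0=\{N_O(n)/n\to0\}$ has probability zero.

*Step 1: infinitely many candidates lead.* If $j\notin O$ is not deceptive, then $K_j$ is bounded away from zero on the compact set $\{J_j=\lambda\}$. By (9) and (7), $N_j(n)=o(n)$. This proves the theorem if no law is deceptive.

Otherwise (13) forces $q_*\ge1$. On $\Omega_0$ the deceptive laws are used at least $n/2$ times before each large $n$. Lemma 1(ii) and (13) then give

$$M_n\ge c_0\ln^2n\quad\text{for large }n. \tag{14}$$

On $\Omega_0$ each fixed candidate also satisfies $\liminf S_n(\alpha_i)/n>0$, so by (9) it leads only finitely often. Hence infinitely many distinct indices lead.

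*Step 2: the leader is infinitely often near $\alpha^0$.* Take $\eta$ from Lemma 3. Choose $\theta$ so that $\Psi(\mathcal A)\subset B_\eta$ and $C_1\theta^2\le c_1/2$. Note that $S_n(\Psi\alpha)=\theta^2S_n(\alpha)$, and apply Proposition 2 to both $(\alpha_i)$ and $(\Psi\alpha_i)$. On $\Omega_0$, by (14),

$$D_n(\Psi\alpha_i)\le\tfrac12c_1S_n(\alpha_i)+C_1\ln n\le c_1S_n(\alpha_i)-C_1\ln n\le D_n(\alpha_i)$$

for all large update times $n$ and all $i\le m(n)$.

Thus infinitely many of the events $F_i$ occur on $\Omega_0\cap\{\tau_k=\infty\}$. By Lemma 2 this intersection is null for every $k$. Since $m(\tau_k)>k$, it follows that almost surely on $\Omega_0$, $\hat\alpha_s\in B_\eta$ at infinitely many update times $s$.

*Step 3: new candidates rarely interfere.* By (4) and (14), there is a constant $C_3\ge1$ with the following property. On $\Omega_0$, for large update times $s$, every $\alpha_i$ with $i\le m(2s)$ and $L_s(\alpha_i)>L_s(\hat\alpha_s)$ belongs to

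$$\Lambda_s=\{\alpha\in\mathcal A:S_s(\alpha)<C_3M_s\}.$$

The homothety with center $\alpha^0$ and ratio $C_3^{-1/2}$ maps $\Lambda_s$ into $\{\alpha\in\mathcal A:S_s(\alpha)<M_s\}$. The latter set contains no available candidate. By Lemma 1(i), for large $s$,

$$\mu(\Lambda_s)\le C_4\ln s/m(s). \tag{15}$$

Let $\sigma_k$ be the first update time $s\ge k$ at which $\hat\alpha_s\in B_\eta$ and (15) holds. Let $I_k$ be the event that $\sigma_k<\infty$ and that some $\alpha_i$ with

$$m(\sigma_k)<i\le m(\sigma_k+w(\sigma_k))$$

lies in $\Lambda_{\sigma_k}$. The event $\{\sigma_k=s\}$ and the set $\Lambda_s$ are determined by $X_0,\dots,X_s$ and $\alpha_1,\dots,\alpha_{m(s)}$, which are independent of the later candidates. By (8) and (15),

$$\mathbb P(I_k)\le C\sup_{s\ge k}\Big(\frac{\ln s}{m(s)}+\frac{\ln s}{s^\rho}\Big)\longrightarrow0 .$$

Almost surely on $\Omega_0$ every $\sigma_k$ is finite, by Step 2. Moreover, $I_k$ must occur there for all large $k$. Otherwise (10) would hold at a large time $\sigma_k$, and Lemma 3 would contradict $N_O(n)/n\to0$. Fatou's lemma gives $\mathbb P(\Omega_0)\le\liminf_k\mathbb P(I_k)=0$. □

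The next result measures the exploration that the discretization produces.

**THEOREM 2.** *Assume* (A1) *and* (A2). *Let $\alpha^0$ be an interior point with a unique optimal law $o$, and put $q=q_o$.*

(i) *Almost surely on $\{T(n)/n\to0\}$,*

$$T(n)=O\Big(\ln^2n+\max_{t\le n}\,t\,\big(\ln t/m(t)\big)^{2/q}\Big),$$

*where the second term is omitted if $q=0$.*

(ii) *Suppose that $\gamma<q/2$ and that some interior point $\beta$ satisfies $H_o\beta=H_o\alpha^0$ and $J_o(\beta)>\lambda(\beta)$. Then almost surely*

$$\limsup_{n\to\infty}\frac{T(n)}{n\,m(n)^{-2/q}}>0 .$$

*Proof.* (i) Fix a small $\varepsilon>0$. Consider the ellipsoid centered at $\alpha^0$ with semiaxes $\varepsilon$ along the kernel of $H_o$ and $\delta_n=C(\varepsilon)(\ln n/m(n))^{1/q}$ along its range. Put $\delta_n=0$ if $q=0$. For a suitable $C(\varepsilon)$ and large $n$, this ellipsoid lies in $\mathcal A$ and contains an available candidate, by Lemma 1(i). By (6),

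$$S_n(\hat\alpha_n)\le C\big(n\delta_n^2+\varepsilon^2T(n)+\ln n\big), \tag{16}$$

with $C$ independent of $\varepsilon$. If $T(n)/n\to0$, then eventually $N_j(n)\le N_O(n)$ for $j\ne o$. So (3) and (7) give

$$T(n)\le C\Big(\max_{t\le n}t\delta_t^2+\varepsilon^2T(n)+\ell(n)\Big)+O(1).$$

The choice $C\varepsilon^2<1/2$ proves (i).

(ii) Let $V\subset\mathcal A$ be a ball about $\beta$ on which $o$ is not optimal. Put $n_k=2^k$ and $e_k=m(n_k)^{-2/q}$, and fix a small $\varepsilon\in(0,1)$. Let $Y_k$ be the event that exactly one index $i\le m(2n_k)$ has $K_o(\alpha_i)\le e_k$, and that this index satisfies

$$i\le m(n_k),\qquad\alpha_i\in V,\qquad K_o(\alpha_i)\le\varepsilon e_k .$$

For large $k$,

$$\mathbb P(Y_k)\ge c_0\,\varepsilon^{q/2}\big(1-C/m(n_k)\big)^{m(2n_k)},$$

which is bounded away from zero by (8). The event $\limsup Y_k$ therefore has positive probability. It is invariant under finite permutations of the candidates, so it has probability one by the Hewitt–Savage law.

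Suppose that $k$ is large, $Y_k$ occurs, and $T(2n_k)\le\varepsilon n_ke_k$. At each update time $n\in[n_k,2n_k]$, the distinguished candidate has $S_n\le C\varepsilon ne_k$. Every other available candidate has $S_n\ge ne_k/2$. Since $n_ke_k/\ln n_k\to\infty$, (6) shows that the distinguished candidate leads, provided that $\varepsilon$ is small enough. Then $T(2n_k)\ge n_k-\ell(2n_k)$, which is a contradiction. Thus $T(2n_k)>\varepsilon n_ke_k$ infinitely often. □

It is now shown that the exponent in Theorem 1 cannot be increased when the minimum $q_*$ is attained by a strictly deceptive law.

**THEOREM 3.** *Assume* (A1) *and* (A2). *If law $j$ is strictly deceptive and $\gamma>q_j/2$, then with positive probability $u^j$ is used at all large times. Almost surely on this event the average cost converges to $J_j(\alpha^0)>\lambda(\alpha^0)$.*

*Proof.* Let $\beta$ be as in the definition of strict deception. The plan is to show that exploration can stop when $\beta$ is true, and then to change the measure, as in [13]. In Steps 1–3 the true parameter is $\beta$. The notation $K_h$, $S_n$, $B_\eta$, and $T$ then refers to $\beta$, and $O=\{j\}$.

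*Step 1: the event $\Omega_1=\{T(n)/n\to0\}$ has positive probability.* Take $\eta$ and $n_1$ from Proposition 3(i) with $\delta=1/2$, and fix an update time $s\ge\max\{n_1,3\}$. With positive probability the first $m(s)$ candidates lie in $B_\eta$, and then $N_O(s)=s-1$. Given the candidates, all $n\ge s$ are regular with probability at least $1-\sum_{n\ge3}n^{-2}>0$. Proposition 3 now gives the claim.

On $\Omega_1$, Theorem 2(i), (16), and $\gamma>q_j/2$ imply that

$$T(n)=O(\ln^2n),\qquad|H_j(\hat\alpha_n-\beta)|=O(n^{-1/2}\ln n). \tag{17}$$

*Step 2: three likelihood estimates.* Write $L_n=\sum_hL^h_n$, where $L^h_n$ contains the terms of (2) in which law $h$ is used. By (1) and (A1),

$$|L^h_n(\alpha)-L^h_n(\alpha')|\le CN_h(n)\,|H_h(\alpha-\alpha')|. \tag{18}$$

Almost surely on $\{N_h(n)\to\infty\}$, along the update times and uniformly in $\alpha$,

$$L^h_n(\beta)-L^h_n(\alpha)\ge c_0N_h(n)K_h(\alpha)-o(N_h(n)). \tag{19}$$

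Indeed, for fixed $\alpha$, (5) applied to the blocks that use $h$ yields a nonnegative supermartingale. Its almost sure boundedness gives (19) with an $O(1)$ error. This holds simultaneously on a countable dense set, and (18) and compactness give the uniformity.

Choose $\zeta>0$ with $q_j/2+d\zeta<\gamma$, and put $\delta_n=n^{-1/2-\zeta}$. Almost surely, for large $n$, every two available candidates $\alpha,\alpha'$ with $|H_j(\alpha'-\alpha)|\le\delta_n$ satisfy

$$L^j_n(\alpha')-L^j_n(\alpha)\ge-Cn^{-\zeta}\big(\ln n+n^{1/2}|H_j(\alpha-\beta)|\big). \tag{20}$$

To verify this, note that each summand on the left is bounded in absolute value by $C\delta_n$. Its conditional mean given $\mathcal F_t$ is

$$\int(p^j_\beta-p^j_\alpha)\ln\frac{p^j_{\alpha'}}{p^j_\alpha}\,d\varphi-\int p^j_\alpha\ln\frac{p^j_\alpha}{p^j_{\alpha'}}\,d\varphi\ \ge\ -C\delta_n\big(|H_j(\alpha-\beta)|+\delta_n\big),$$

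where the densities are evaluated at $(X_t,\cdot)$. By Azuma's inequality, the sum differs from the sum of the conditional means by more than $\delta_nn^{1/2}\ln n$ with probability at most $2\exp(-c_0\ln^2n)$. A union bound over $m(n)^2$ pairs and the Borel–Cantelli lemma prove (20).

*Step 3: $T$ is almost surely bounded on $\Omega_1$.* Otherwise some $j'\ne j$ is selected infinitely often. Let $n$ run through a subsequence of these times along which $\hat\alpha_n\to\alpha^\infty$, and put

$$\mathcal J=\{h:H_h\alpha^\infty=H_h\beta\}.$$

By (17), $j\in\mathcal J$. By Proposition 1(ii), $j'\notin\mathcal J$.

Let $\Pi$ be the orthogonal projection onto the sum of the ranges of $H_h$, $h\in\mathcal J$, and put $\alpha^*_n=\beta+\Pi(\hat\alpha_n-\beta)$. Then

$$\alpha^*_n\to\beta,\qquad H_h\alpha^*_n=H_h\hat\alpha_n\quad(h\in\mathcal J).$$

Consider the ellipsoid centered at $\alpha^*_n$ with semiaxes $\delta_n$ along the range of $H_j$ and $n^{-\zeta}$ along its kernel. For large $n$ it lies in $\mathcal A$ and has measure $c_0n^{-q_j/2-d\zeta}$. By Lemma 1(i) it contains an available candidate $\alpha'_n$. The differences $\Delta_h=L^h_n(\alpha'_n)-L^h_n(\hat\alpha_n)$ behave as follows.

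- For $h=j$, $\Delta_h\ge-o(1)$ by (17) and (20).
- For $h\in\mathcal J\setminus\{j\}$, $|\Delta_h|\le CT(n)n^{-\zeta}\to0$ by (17) and (18).
- For $h\notin\mathcal J$ with $N_h$ bounded, $\Delta_h=O(1)$.
- For $h\notin\mathcal J$ with $N_h\to\infty$, (18), (19), and $\alpha'_n\to\beta$ give $\Delta_h\ge N_h(n)\big(c_0K_h(\alpha^\infty)-o(1)\big)\to\infty$.

The last case includes $h=j'$. Hence $L_n(\alpha'_n)-L_n(\hat\alpha_n)\to\infty$, which contradicts the definition of the leader.

*Step 4: change of measure.* By Steps 1 and 3 there is a nonrandom update time $s$ such that the event $W$ that $u^j$ is used at all $t\ge s$ has positive probability under $\beta$. Let $W_n$ be the event that it is used for $s\le t\le n$.

Since $p^j_{\alpha^0}=p^j_\beta$ almost everywhere, only the first $s$ transitions contribute to the likelihood ratio on $W_n$. Therefore

$$\mathbb P^{\alpha^0}(W_n)\ge(a/b)^s\,\mathbb P^\beta(W_n).$$

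Letting $n\to\infty$ gives $\mathbb P^{\alpha^0}(W)>0$. Proposition 1(iii) identifies the average cost. □

The three theorems are now applied to a finite chain with unknown transition probabilities.

**COROLLARY 1.** *Let $E$ have $\nu\ge2$ elements, let $U$ be finite with at least two elements, and let the family consist of all maps $E\to U$. Let $\mathcal A$ be the set of all transition arrays with entries at least $a_0\in(0,1/\nu)$. Assume* (A2), *and put $q=\nu(\nu-1)$.*

(i) *If $\gamma<q/2$, the control is almost surely self-optimizing for every $\alpha^0\in\mathcal A$.*

*Suppose in addition that the cost is a nonconstant function of the state alone and that $\alpha^0$ is interior.*

(ii) *If $\gamma>q/2$, each suboptimal law is adopted permanently with positive probability.*

(iii) *If the optimal law is unique and $\gamma<q/2$, then almost surely*

$$\limsup_{n\to\infty}\frac{\ln T(n)}{\ln n}=1-\frac{2\gamma}q .$$

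(iv) *If the optimal law is unique and $f(t)=t^{q/2}(\ln t)^{-q-2}$ for large $t$, then almost surely $T(n)=O((\ln n)^{2+6/q})$.*

*Proof.* Omitting one entry of each row identifies $\mathcal A$ with a convex body. Assumption (A1) holds with $H_j$ the projection onto the rows $(x,u^j(x))$, so $q_j=q$ for every $j$. Theorem 1 gives (i).

Fix a law $j$, and let $g$ solve its Poisson equation for $\alpha^0$. The function $g$ is nonconstant because the cost is. Define $\beta$ by retaining the rows $(x,u^j(x))$ of $\alpha^0$. Replace each other row $(x,v)$ by a copy of the row $(x,u^j(x))$ in which a small mass is moved from a minimizer of $g$ to a maximizer. Then $\beta$ is interior, $H_j\beta=H_j\alpha^0$, and

$$J_h(\beta)-J_j(\beta)=\int(P^h_\beta-P^j_\beta)g\,d\pi^h_\beta>0\qquad(h\ne j).$$

So every suboptimal law is strictly deceptive, and Theorem 3 gives (ii).

If $j$ is the optimal law and the mass is moved in the opposite direction, then $\beta$ satisfies the hypothesis of Theorem 2(ii). Theorems 1 and 2 now give (iii) and (iv). □

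For two states the critical exponent is one. Thus $n^{0.99}$ candidates always give the optimal cost almost surely, while $n^{1.01}$ candidates in general do not.

## 5. Some deterministic discretizations

In Corollary 1(i), Fubini's theorem shows that almost every realization of the candidates defines a deterministic control that is self-optimizing for almost every $\alpha^0$. A conclusion of this kind holds without convexity or finite dimension if the parameter set is refined one region at a time. Assumptions (A1) and (A2) are now dropped, and $K_j$ and $\bar K_j$ have their original meanings.

**THEOREM 4.** *Consider the model of section 1. Let $\mu$ be a probability measure on $\mathcal A$ such that*

$$\mu\{\beta:\|p^j_\beta-p^j_\alpha\|_2=0\}=0\quad\text{for all }\alpha\in\mathcal A\text{ and all }j. \tag{21}$$

*There are a deterministic sequence of candidates and a schedule $m(n)\le n$ such that, for $\mu$-almost every $\alpha^0$, the control is almost surely self-optimizing.*

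*Proof.* Let $(V_k)$ be a sequence of nonempty open sets in which each member of a countable base of $\mathcal A$ occurs infinitely often. Finite sets $\Gamma_0\subset\Gamma_1\subset\cdots$ are constructed, beginning with a single point.

Given $\Gamma_{k-1}$, use (21) to choose $\delta_k>0$ so that

$$Z_k=\{\beta:\|p^j_\beta-p^j_\alpha\|_2\le k\delta_k\text{ for some }j\text{ and some }\alpha\in\Gamma_{k-1}\}$$

has measure at most $2^{-k}$. By uniform continuity, $V_k$ has a finite subset in which each $\beta\in V_k$ has a representative $\alpha$ with $\max_j\|p^j_\alpha-p^j_\beta\|_\infty\le\delta_k$. Add this subset to $\Gamma_{k-1}$ to obtain $\Gamma_k$.

Put $s_0=1$. Choose update times $s_k\ge\max\{2s_{k-1},|\Gamma_k|\}$ such that $\ln n\le n\delta_k^2$ for $n\ge s_k$, and let $\Gamma_k$ be the available set on $[s_k,s_{k+1})$. The candidates are dense and $m(n)\le n$.

Almost every $\alpha^0$ lies in only finitely many of the sets $Z_k$. Fix such an $\alpha^0$ and an $\eta\in(0,\kappa)$. For infinitely many $k$, $\alpha^0\in V_k\subset B_\eta$. For a large $k$ of this kind and an update time $n\in[s_k,s_{k+1})$, (6) gives

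$$S_n(\hat\alpha_n)\le Cn\delta_k^2 .$$

Every $\alpha\in\Gamma_{k-1}$ satisfies $S_n(\alpha)\ge(n-1)k^2\delta_k^2$, so the leader lies in $V_k$ and selects an optimal law. Hence $N_O(s_{k+1})\ge s_{k+1}/2$ infinitely often. Proposition 3(ii) completes the proof. □

These results do not apply to every discretization. For a product grid in the finite model, the likelihood is maximized row by row. The error in a row that is being used then has no effect on the estimate of a row that is not, and the mechanism of section 4 is absent.

The bounds on $T(n)$ are pathwise, and no bound on its expectation is asserted. The logarithmic window at the critical exponent remains open, as does the behavior above that exponent when the relevant laws are deceptive but not strictly deceptive. The growth of the block lengths is used in Proposition 1(iii) and Lemma 3, and it is not determined here whether blocks of a fixed length, as in [9], would suffice.
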